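# The Cost of the Capture Property on Convex Feasible Sets in One and Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorize-Minimize (MM) algorithms with connected tangent majorants never leave a basin that well-contains their initial point. This is the capture property of Jacobson and Fessler. We ask how many evaluations of the cost function and its gradient any algorithm needs in order to return an ε-stationary point with the same guarantee. The cost function is assumed to be bounded below and to have a gradient with a known Lipschitz constant.

In the plane, the optimal number of evaluations for deterministic algorithms has order $\varepsilon^{-4/3}$. This lies strictly between the order $\varepsilon^{-2}$ of MM with the standard quadratic majorant and the order $\varepsilon^{-1}$ that is optimal without capture. On a square, starting from its center, the order is $\varepsilon^{-4/5}$, compared with $\varepsilon^{-1/2}$ without capture. Randomization can save at most a polylogarithmic factor. We also settle the one-dimensional case.

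Our algorithm applies to every closed convex feasible set in these dimensions. It guarantees capture relative to the initial point only. If capture is required from each evaluation point to the next, then no deterministic algorithm improves on the order of MM for unconstrained problems, in any dimension.

## 1 Introduction

We consider the problem

$$\text{min. }\Phi(\theta)\quad\text{s.t.}\quad\theta\in\Theta,\tag{1.1}$$

where $\Theta\subset\mathbb R^p$ is closed and convex and $\Phi$ is smooth but possibly non-convex. Multi-start and continuation strategies for (1.1) need a routine that finds a stationary point in the basin surrounding a given point $\theta^0$. A stationary point in some other basin does not serve their purpose.

Jacobson and Fessler [8, Section 5] gave a formal definition of such basins and proved that MM algorithms with connected tangent majorants respect them. They also argued informally that methods such as bisection cannot be trusted to do so. Their discussion leaves two quantitative questions. Can the guarantee be had more cheaply than by MM? And must it cost anything at all?

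These questions are sharpest in low dimensions, where algorithms that ignore basins are much faster than local descent. With values and gradients, $O(\log(1/\varepsilon))$ evaluations find an ε-stationary point on the line [3]. Building on Vavasis [9] and on Bubeck and Mikulincer [2], Hollender and Zampetakis [7] obtained the optimal deterministic orders $\varepsilon^{-1}$ in the plane and $\varepsilon^{-1/2}$ on a square. Recent work treats other fixed dimensions, higher smoothness and gradient-only oracles [10, 11]. In these problems any stationary point is acceptable, and the fast algorithms jump to distant points of low cost. To our knowledge, the evaluation complexity under a capture requirement has not been determined before.

In this article, we determine it for $p\le2$. The table gives the optimal deterministic orders, with all parameters other than ε fixed. The last column is new.

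| Feasible set | Without capture | With capture |
|---|---|---|
| Line | $\log(1/\varepsilon)$ | $\varepsilon^{-1}$ |
| Plane | $\varepsilon^{-1}$ | $\varepsilon^{-4/3}$ |
| Square centered at $\theta^0$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-4/5}$ |

The planar exponents arise because an algorithm can either map the basin coarsely or locate a descent route finely. Our upper bound balances these two activities. Our lower bound constructs cost functions on which both are expensive, many times in succession. The exponent $4/3$ also occurs in [10], but for a different problem, with gradient-only queries and no capture requirement.

Several ingredients are borrowed. The rectangle-shrinking step in Section 4 is the parallel trap method of [7]. Hiding a thin descending groove in a surface that slopes the other way goes back to [6, 9]. Random paths that are hard to predict come from [1, 5] and were used for stationary points in [2]. The counting step in Lemma 3.3(a) is familiar from the firefighter problem [4].

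Section 2 states the problem and Section 3 collects preliminary lemmas. Section 4 gives the algorithm. Section 5 constructs the hard cost functions, and Section 6 derives the lower bounds.

## 2 Mathematical Description of the Basin Search Problem

Following [8, Definition 5.1], a point $\theta^0\in G\subset\Theta$ is *well-contained* in $G$ if

$$\Phi(\theta^0)<\Phi(\theta)\qquad\forall\theta\in\operatorname{cl}(G)\cap\operatorname{cl}(\Theta\setminus G).$$

The set $G$ is then a *generalized capture basin*. We say that a point is *captured* by $\theta^0$ if it lies in every such $G$. By [8, Theorem 5.4], all iterates of an MM algorithm with connected tangent majorants are captured by its initial point.

Let $\mathcal N_\Theta(\theta)$ denote the normal cone, and put

$$s(\theta)=\operatorname{dist}\big(-\nabla\Phi(\theta),\mathcal N_\Theta(\theta)\big).$$

A point is *ε-stationary* if $s(\theta)\le\varepsilon$. At interior points, $s=\|\nabla\Phi\|$.

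We assume the following throughout.

**(R1)** $\Theta$ is closed and convex, and $\theta^0\in\Theta$.

**(R2)** $\Phi$ is continuously differentiable near $\Theta$, and $\nabla\Phi$ is $L$-Lipschitz on $\Theta$.

**(R3)** $\Phi(\theta^0)-\inf_\Theta\Phi\le\Delta$.

The size of the feasible set enters through one of two further conditions, in which $r=\infty$ is allowed.

**(C1)** $\Theta$ is contained in the ball of radius $r$ about $\theta^0$.

**(C2)** $\Theta$ contains the ball of radius $r$ about $\theta^0$.

An algorithm knows $\Theta,\theta^0,L,\Delta$ and $\varepsilon$. A *query* at $\theta\in\Theta$ returns $\Phi(\theta)$ and $\nabla\Phi(\theta)$, and only queries are counted. The algorithm *solves the basin search problem* if, for every $\Phi$ satisfying (R2) and (R3), it returns an ε-stationary point captured by $\theta^0$. A randomized algorithm must do so with probability at least $2/3$.

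The bounds are expressed through

$$N=\frac{L\Delta}{\varepsilon^2},\qquad D=\frac{Lr}{\varepsilon},\qquad E_1=\min\{N,D\}^{1/2},\qquad E_2=\min\{N^{2/3},D^{4/5}\}.$$

Rescaling lengths and costs leaves $N$ and $D$ unchanged. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Mathematical Preliminaries

### 3.1 Captured Points and MM Steps

Call a point *linked* if a path in $\{\theta\in\Theta:\Phi(\theta)\le\Phi(\theta^0)\}$ joins it to $\theta^0$.

**Lemma 3.1 (Capture and level sets)**

*(a) Every linked point is captured.*

*(b) For each $t>0$, every captured point lies in the component $G_t$ of $\{\theta\in\Theta:\Phi(\theta)<\Phi(\theta^0)+t\}$ that contains $\theta^0$. In particular, its cost is at most $\Phi(\theta^0)$.*

*Proof.* A path that leaves a basin $G$ meets $\operatorname{cl}(G)\cap\operatorname{cl}(\Theta\setminus G)$, where the cost exceeds $\Phi(\theta^0)$. This gives (a). The set $G_t$ is open in $\Theta$, and the cost equals $\Phi(\theta^0)+t$ on its boundary in $\Theta$. Hence $\theta^0$ is well-contained in $G_t$, which gives (b). □

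Suppose that $L=1$. Minimizing the standard quadratic tangent majorant at $\theta$ gives the MM update

$$\mathcal M(\theta)=\Pi_\Theta(\theta-\nabla\Phi(\theta)),$$

where $\Pi_\Theta$ is the Euclidean projection. The following facts are standard.

**Lemma 3.2 (The quadratic MM step)** *Let $L=1$. The map $\mathcal M$ is 2-Lipschitz and takes linked points to linked points. Moreover,*

$$\Phi(\mathcal M\theta)\le\Phi(\theta)-\tfrac12\|\mathcal M\theta-\theta\|^2,\qquad \tfrac12s(\mathcal M\theta)\le\|\mathcal M\theta-\theta\|\le s(\theta).$$

*Proof.* The majorant is 1-strongly convex and is at most $\Phi(\theta)$ on the segment from $\theta$ to $\mathcal M\theta$. This proves the decrease and the statement about linked points. Projection is non-expansive, and $\theta=\Pi_\Theta(\theta+v)$ for all $v\in\mathcal N_\Theta(\theta)$. These facts give the Lipschitz bound and the last inequality. The remaining inequality follows from $\theta-\nabla\Phi(\theta)-\mathcal M\theta\in\mathcal N_\Theta(\mathcal M\theta)$. □

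When $L=\varepsilon=1$, each MM step therefore either produces a solution or lowers the cost by more than $1/8$. Thus MM solves the basin search problem with $O(1+N)$ queries.

### 3.2 Two Search Puzzles

Let $\nu\ge2$ be an integer. In an *index puzzle* of size $\nu$, the secret is an element of $\{1,\dots,\nu\}$. A probe is a guess, and a correct guess solves the puzzle.

In a *path puzzle* of size $\nu$, the secret is a 1-Lipschitz function $\Gamma:[0,\nu]\to\mathbb R$ with $\Gamma(0)=0$. A probe $(t,u)$ *hits* if $|\Gamma(t)-u|\le2$. The prober learns whether it hit, and after a hit also learns $\Gamma$ on $[0,t]$. A hit with $t=\nu$ solves the puzzle.

**Lemma 3.3 (Cost of solving a puzzle)** *The following hold for either kind of puzzle.*

*(a) Probes can be answered adaptively, and always consistently with some secret, so that solving takes at least $\nu/4$ probes.*

*(b) There is a distribution of secrets for which*

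$$\Pr(\text{solved})\le\frac{C\log^2\nu}{\nu}\,\mathbb E[\text{number of probes}].$$

*This holds for every strategy that makes a bounded number of probes and whose internal randomness is independent of the secret.*

*Proof.* For the index puzzle, reject guesses for as long as possible in (a), and use a uniform secret in (b). A strategy prepared to make $k$ distinct guesses succeeds with probability $k/\nu$ and makes at least $k/2$ guesses on average.

For the path puzzle, call $\lceil t\rceil$ the *column* of the probe $(t,u)$. Given a parameter $\Lambda$, define, for integers $0\le k\le\nu$,

$$H(k)=\#\{\text{probes so far with column}\le k\}-k/\Lambda .$$

We maintain an integer $\tau$, initially zero, such that $\Gamma$ has been disclosed on $[0,\tau]$. Probes with column greater than $\tau$ are *pending*, and all of them will be misses. After each probe we *advance* $\tau$ to the smallest maximizer of $H$ on $[\tau,\nu]$. This ensures that

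$$\#\{\text{pending probes with column}\le\tau+k\}\le k/\Lambda\qquad\forall k\ge1.\tag{3.1}$$

(a) Take $\Lambda=4$ and use piecewise linear paths with increments in $\{-1,0,1\}$. For each pending probe $(t,u)$, forbid the lattice points $(\lceil t\rceil,v)$ with $|v-u|\le3$. There are at most seven of them, and a path avoiding them misses the probe.

A non-empty finite set of reachable heights gains at least two elements in one step, before forbidden points are removed. By (3.1) and induction, at least $1+2k-7k/4>0$ heights are reachable in column $\tau+k$. The disclosed path can therefore be continued to time $\nu$ while missing all pending probes.

When a new probe arrives, advancing either leaves $\tau$ unchanged or moves it at least as far as the new column. Extend the path to the new $\tau$ so that it misses the earlier pending probes. Answer the new probe truthfully if its column is now at most $\tau$, and report a miss otherwise. The value $H(\tau)$ never decreases, so $\tau$ is at most four times the number of probes. Solving requires $\tau=\nu$.

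(b) Let $J=\lceil\log_2\nu\rceil$ and

$$\Gamma'(t)=\frac1J\sum_{j=0}^{J-1}X_{j,\lfloor t/2^j\rfloor},$$

where the $X_{j,i}$ are independent and uniform on $[-1,1]$. We disclose every variable whose dyadic interval begins before $\tau$.

Consider a probe in column $\tau+k$. If $t-\tau\ge2$, then $[\tau,t]$ contains one of the dyadic intervals, of length at least $(t-\tau)/4$, and its variable is undisclosed. Under the product law of the undisclosed variables, the hit probability is therefore at most $8J/(t-\tau)\le16J/k$. The last bound is trivial if $t-\tau<2$.

Take $\Lambda=32J(1+\ln\nu)$. By (3.1), the $i$th nearest pending probe has $k\ge\Lambda i$. A union bound shows that all pending probes miss with probability at least $1/2$ under the product law. Given the history and the strategy's randomness, the undisclosed variables have the product law conditioned on exactly these misses. A new probe in column $\tau+k$ thus hits with conditional probability at most $32J/k$.

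After such a hit, move $\tau$ forward by $k$ before advancing. These extra moves have expected length at most $32J$ per probe. Only they can lower $H(\tau)$, and a move of length $k$ lowers it by at most $k/\Lambda$. Hence $\mathbb E\tau\le(\Lambda+32J)\,\mathbb E[\text{number of probes}]$. Solving again requires $\tau=\nu$. □

## 4 Basin Search with Fewer Evaluations than MM

In this section we rescale so that $L=\varepsilon=1$. The *depth* of a point $x$ is $\Phi(\theta^0)-\Phi(x)$. At depth $h$, a grid of spacing about $\sqrt h$ suffices to identify a region within which jumps are safe.

**Proposition 4.1 (One round)** *Let $p=2$, let $x$ be a linked point of depth $h$, and let $1\le R\le h$. With $O(R^2/h+\sqrt R)$ queries, one can find either*

*(a) a linked 1-stationary point, or*

*(b) a linked point $x'$ with $\|x'-x\|_\infty=R$ and depth at least $h+R/16$.*

*For $p=1$, the same holds with $O(1+R/\sqrt h)$ queries, plus $O(\log 2R)$ more in case (a).*

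*Proof.* Let $p=2$ and $Q=x+[-R,R]^2$.

*Step 1: a safe region.* Divide $Q$ into $O(1+R^2/h)$ closed squares of diameter at most $\sqrt{h/2}$. Query one feasible point in each square that meets $\Theta$. The resulting linearization approximates $\Phi$ to within $h/4$ on the feasible part of that square. Keep the feasible points of the square at which the linearization is at most $\Phi(x)+h/2$.

The kept set is a finite union of known compact convex sets. It contains every point of $Q\cap\Theta$ of cost at most $\Phi(x)+h/4$, and the cost on it is at most $\Phi(x)+3h/4$. Let $U$ be its component containing $x$. Then $U$ is compact and all its points are linked.

On a segment of length $\delta$, the cost exceeds the larger endpoint value by at most $\delta^2/8$. Consequently,

$$z\in U,\ \ z'\in Q\cap\Theta,\ \ \|z-z'\|^2\le h,\ \ \Phi(z),\Phi(z')\le\Phi(x)+h/8\quad\Longrightarrow\quad z'\in U.\tag{4.1}$$

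*Step 2: sampling a segment.* For $v\in U$ with $\Phi(v)\le\Phi(x)$, write

$$\psi_{v,\lambda}(z)=\Phi(z)-\Phi(v)+\lambda\|z-v\|.$$

Let $S$ be the feasible part of a segment in $Q$ at distance at least $\rho$ from $v$, where $1/120\le\rho\le R$. Given $\lambda,\mu\in(0,1/4]$, sample $S$, including its endpoints, with spacing at most $\frac12\sqrt{\mu\rho}$. We claim that

$$\psi_{v,\lambda}\ge0\text{ at all samples in }U\quad\Longrightarrow\quad\psi_{v,\lambda+\mu}>0\text{ on }S\cap U.\tag{4.2}$$

If the conclusion fails, some $z\in S\cap U$ has $\psi_{v,\lambda}(z)\le-\mu\rho$. The curvature of $\psi_{v,\lambda}$ along $S$ is at most $1+\lambda/\rho\le31$. One of the neighboring samples $z'$ therefore satisfies

$$\psi_{v,\lambda}(z')\le-\mu\rho+31\mu\rho/32<0.$$

Both $z$ and $z'$ have cost below $\Phi(v)$, so $z'\in U$ by (4.1). This proves (4.2).

*Step 3: the boundary of $Q$.* Sample the four sides with $v=x$, $\rho=R$ and $\lambda=\mu=1/16$. This takes $O(\sqrt R)$ queries. A sample in $U$ with $\psi_{x,1/16}<0$ gives outcome (b). If there is none, then (4.2) shows that the following holds for $k=0$, with $Q_0=Q$, $v_0=x$ and $\lambda_0=1/8$:

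$$v_k\in U\cap Q_k,\qquad\Phi(v_k)\le\Phi(x),\qquad\psi_{v_k,\lambda_k}>0\text{ on }U\cap\partial Q_k.\tag{4.3}$$

*Step 4: shrinking the rectangle.* Let $l_k$ be the longer side length of $Q_k$. While $l_k\ge1/20$, sample the two cuts that divide this side into thirds, using $\rho=l_k/6$ and $\mu_k=0.9^k/80$. Let $v_{k+1}$ have least cost among $v_k$ and those samples in $U$ at which $\psi_{v_k,\lambda_k}\le0$.

The triangle inequality gives $\psi_{v_{k+1},\lambda_k}\ge\psi_{v_k,\lambda_k}$ everywhere. It follows that $\psi_{v_{k+1},\lambda_k}\ge0$ at all samples in $U$, since a violation would be an eligible sample of lower cost.

Remove an outer third of $Q_k$ at distance at least $l_k/6$ from $v_{k+1}$, and put $\lambda_{k+1}=\lambda_k+\mu_k\le1/4$. By (4.2), property (4.3) is preserved. Since $l_k\le2R(2/3)^{\lfloor k/2\rfloor}$ and $\sqrt{2/3}<0.9$, the total number of samples is

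$$O\Big(\sum_k\sqrt{l_k/\mu_k}\Big)=O(\sqrt R).$$

*Step 5: termination.* The final rectangle has diameter less than $1/12$. Let $z$ minimize $\psi_{v_k,\lambda_k}$ over $U\cap Q_k$. The minimum is non-positive, so $z\notin\partial Q_k$ and $\Phi(z)\le\Phi(x)$. By (4.1), $U$ contains a neighborhood of $z$ in $\Theta$. Thus $z$ is a local minimizer of $\psi_{v_k,\lambda_k}$ on $\Theta$, which gives $s(z)\le1/4$. Lemma 3.2 now yields

$$s(\mathcal Mv_k)\le2\|\mathcal Mv_k-v_k\|\le2\big(s(z)+3\|v_k-z\|\big)\le1.$$

The point $\mathcal Mv_k$ is linked, so we have outcome (a).

For $p=1$, use intervals in place of squares. Each cut is then a single point, and Step 4 has $O(\log 2R)$ iterations. □

**Theorem 4.2 (Upper bound)** *Suppose that $p\in\{1,2\}$, that (R1)–(R3) and (C1) hold, and that $N,D\ge1$. Then a deterministic algorithm solves the basin search problem with at most $CE_p$ queries.*

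*Proof.* At most eight MM steps either solve the problem or reach depth $h\ge1$.

For $p=2$, apply Proposition 4.1 repeatedly with $R=h^{2/3}$, where $h$ is the current depth. While $h\in[h_0,2h_0)$, there are $O(h_0^{1/3})$ rounds, each using $O(h_0^{1/3})$ queries. The depth never exceeds $N$, so summing over powers of two gives $O(N^{2/3})$ queries.

If the depth reaches $(3D)^{6/5}$, then $O(D^{4/5})$ queries have been used, and we perform one last round with $R=3D$. Outcome (b) is impossible by (C1). This round uses $O(D^{4/5})$ queries, and it can occur only when $D^{4/5}\le N^{2/3}$.

For $p=1$, take $R=\sqrt h$. There are $O(\sqrt{h_0})$ rounds with $h\in[h_0,2h_0)$, and each non-final round uses $O(1)$ queries. If the depth reaches $3D$, finish with $R=3D$. □

## 5 A Family of Hard Cost Functions

The graph of our cost function is a long valley divided into stages. Each stage has a wide room followed by many narrow corridors. The floor of the room and corridors slopes backward, and forward descent is possible only in thin hidden grooves.

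All corridors but one are blocked by dams at hidden positions. The groove in the room leads to the open corridor. Behind every dam, a separate groove drains the corridor forward, so that the dam creates no stationary point inside the basin. An algorithm can identify the open corridor by finding the groove in the room or by testing the corridors one at a time. The scales are chosen to make these equally expensive.

### 5.1 Floors and Grooves

Let $m$ be a large multiple of 4, and let $n=m^2$. Define

$$\sigma(t)=1-3t^2+2t^3\quad(0\le t\le1),$$

with $\sigma=1$ for $t\le0$ and $\sigma=0$ for $t\ge1$. Its derivative is Lipschitz. We shall use that $|\sigma'(t)|\ge3t$ on $[0,1/2]$, that $\sigma(1/4)>3/4$, and that $|\sigma'|\ge1$ wherever $1/4\le\sigma\le3/4$.

Given functions $\alpha\le\beta$ and $\gamma$ of $x$, define the *floor* and *groove* profiles

$$k[\alpha,\beta](x,y)=\sigma\Big(\frac{\alpha(x)-y}m\Big)\,\sigma\Big(\frac{y-\beta(x)}m\Big),\qquad w[\gamma](x,y)=\sigma(|y-\gamma(x)|).$$

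On the strip $\Sigma=(-2n,12n^2)\times(-12n,12n)$, we shall put

$$\Psi(x,y)=-\frac xn+d(x)\,(1-W(x,y))+24n\,(1-K(x,y)).\tag{5.1}$$

Here $d\ge0$, and $K,W\in[0,1]$ are assembled from floor and groove profiles. Observe that

$$\Psi\le0\ \Rightarrow\ K\ge\tfrac12,\qquad\qquad K=0\ \Rightarrow\ \Psi\ge12n.\tag{5.2}$$

**Lemma 5.1 (Gradient in a channel)** *Suppose that, locally, $K=k[\alpha,\beta]$ and $W=w[\gamma]$, where $\alpha\le\gamma\le\beta$, $|\alpha'|,|\beta'|\le17$ and $|\gamma'|\le1$. Then $\|\nabla\Psi\|\ge1/(36n)$ at any point where $K\ge1/2$ and one of the following holds:*

*(a) $d'=2/n$ and $d\ge1$;*

*(b) $d'\le2/n$ and $\alpha=\beta$;*

*(c) $d'=0$.*

*Proof.* Both terms of $\partial_y\Psi=-d\,\partial_yW-24n\,\partial_yK$ have the sign of $y-\gamma$ or vanish. Also, $|\partial_xW|\le|\partial_yW|$ and $|\partial_xK|\le17|\partial_yK|$. Differentiating (5.1) in $x$ therefore gives

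$$|d'(1-W)-1/n|\le18\|\nabla\Psi\|.$$

If the conclusion failed, we would have $1/2<nd'(1-W)<3/2$. This is impossible in case (c). In case (a), it gives $1/4<W<3/4$, so that $|\partial_y\Psi|\ge1$. In case (b), it gives $|y-\gamma|>1/4$, while $K\ge1/2$ gives $|y-\gamma|\le m/2$. Then $|\partial_y\Psi|\ge72|y-\gamma|>1$. Each case is a contradiction. □

### 5.2 The Stages

Divide $0\le x\le11n^2$ into $n$ stages of length $11n$. Let $\xi\in[0,11n]$ be the horizontal coordinate within a stage. The corridors have centers $y_i=8mi$ for integers $|i|\le m$. The room and corridor floors are

$$k_*=k[-11n,11n],\qquad k_i=k[y_i-2m,\,y_i+2m].$$

Each stage has its own secrets:

- for the room, a path puzzle secret $\Gamma$ of size $n$;
- for each corridor $i$, a path puzzle secret $\Gamma_i$ of size $m$ and an index puzzle secret $b_i$ of size $m/4$.

The *lane* of corridor $i$ is $\ell_i=y_i+\Gamma_i(m)$. Let $I$ be the least $i$ with $y_i-2m\ge\Gamma(n)$. Then $m\le\ell_I-\Gamma(n)<11m$.

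Extend all paths by zero for $t<0$. Extend $\Gamma_i$ by a constant for $t>m$, and extend $\Gamma$ by

$$\Gamma(t)=\min\{\Gamma(n)+t-n,\ \ell_I\},\qquad t>n.\tag{5.3}$$

The grooves follow the smoothed curves

$$\gamma(\xi)=\int_0^1\Gamma(\xi-2n-u)\,du,\qquad\gamma_i(\xi)=y_i+\int_0^1\Gamma_i(7n-\xi-u)\,du.$$

These curves have slopes at most 1 in magnitude and 2-Lipschitz derivatives. Smoothing moves each curve vertically by at most $1/2$. Note that $\Gamma_i$ is traversed backward, starting from the exit of its corridor.

Put $d=d_0(\xi/n)$, where $d_0(t)=t^2$ on $[0,1]$ and $d_0(t)=(2t-1)\sigma(t-8)$ on $[1,11]$. Split the stage into eleven zones of length $n$. Then $d'\le2/n$ everywhere. In zones 2–8 we have $d'=2/n$ and $d\ge1$, and in zones 10–11 we have $d=0$.

In zone $z$, let $a=\sigma(z-\xi/n)$, which rises from 0 to 1 across the zone. An *open* stage is defined as follows.

| Zone | $K$ | $W$ |
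|---|---|---|
| 1 | $k[0,0]$ | $w[0]$ |
| 2 | $k[-11na,\,11na]$ | $w[0]$ |
| 3, 4 | $k_*$ | $w[\gamma]$ |
| 5 | $(1-a)k_*+a\sum_ik_i$ | $w[\ell_I]$ |
| 6 | $\sum_iK_i$ | $\sum_iW_i$ |
| 7 | $\sum_ik_i$ | $\sum_iw[\gamma_i]$ |
| 8 | $\sum_ik[y_i-2m(1-a),\,y_i+2m(1-a)]$ | $\sum_iw[y_i]$ |
| 9 | $\sum_ik[y_i,y_i]$ | $\sum_iw[y_i]$ |
| 10 | $(1-a)\sum_ik[y_i,y_i]+ak_*$ | $0$ |
| 11 | $k[-11n(1-a),\,11n(1-a)]$ | $w[0]$ |

In zone 6, the open corridor has $(K_I,W_I)=(k_I,w[\ell_I])$. Every other corridor has a dam. With $t=(\xi-5n)/m-4(b_i-1)$, the dam is given by

$$(K_i,W_i)=\begin{cases}(\sigma(t)k_i,\ 0),&t\le1,\\ (0,\ \sigma(2-t)w[\ell_i]),&1\le t\le2,\\ (\sigma(3-t)k[\ell_i,\ell_i],\ w[\ell_i]),&2\le t\le3,\\ (k[\alpha_-,\alpha_+],\ w[\ell_i]),&t\ge3,\end{cases}\tag{5.4}$$

where $\alpha_\pm=\sigma(t-3)\ell_i+(1-\sigma(t-3))(y_i\pm2m)$. We call $0\le t\le4$ the *window* of the dam. Outside its window and away from its lane, a dammed corridor looks exactly like an open one.

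A *closed* stage differs in three respects. In zone 4, $W=\sigma(\xi-3n)w[\gamma]$. In zone 5, $W=0$. In zone 6, corridor $I$ also has its dam. The groove in the room then ends in the set

$$Z=\{3n\le\xi\le3n+1,\ |y-\gamma(\xi)|\le1\}.$$

Outside the stages, put $d=W=0$ and $K=\sigma(\operatorname{dist}(x,[0,11n^2])/n)\,k[0,0]$.

Let $\Psi_0$ be (5.1) with all stages open. For $1\le j\le n$, let $\Psi_j$ have only stage $j$ closed, and let $Z_j$ be the set $Z$ in that stage.

The functions $K$, $d$ and $dW$ match to first order at every junction. The terms belonging to different corridors have disjoint supports. Every floor edge has slope at most 17 in magnitude and second derivative $O(1/m)$. Hence $K$ has first derivatives $O(1/m)$ and, almost everywhere, second derivatives $O(1/m^2)$. The corresponding derivatives of $d(1-W)$ are $O(1)$. It follows that

$$\|\nabla\Psi_j\|\le Cm,\qquad\nabla\Psi_j\text{ is }C\text{-Lipschitz}.\tag{5.5}$$

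**Lemma 5.2 (Location of nearly stationary points)** *Let $j\ge1$. If $0\le x\le11n^2$, $\Psi_j(x,y)\le0$ and $(x,y)\notin Z_j$, then $\|\nabla\Psi_j(x,y)\|\ge1/(36n)$.*

*Proof.* By (5.2), $K\ge1/2$. Lemma 5.1(b) covers zones 1 and 9, and Lemma 5.1(c) covers zone 11. Lemma 5.1(a) covers zones 2, 3, 7 and 8, as well as the part $t\ge3$ of each dammed corridor. In an open stage it also covers zone 4, corridor $I$ in zone 6, and the band $|y-\ell_I|\le1$ in zone 5, near which $K=k_*=1$.

Consider the remaining points of zones 4 and 5 outside $Z_j$, together with the part $t\le1$ of each dammed corridor. There $W$ and its gradient vanish and $\partial_xK\le0$. Thus $\partial_x\Psi_j\ge-1/n+2/n=1/n$.

In zone 10, $d=0$ and $\partial_xK\ge0$, so $\partial_x\Psi_j\le-1/n$.

The part $1\le t\le2$ of a dam has $K=0$ and is excluded. On the part $2\le t\le3$, both factors of $K_i$ are at least $1/2$. If $|y-\ell_i|\ge1/4$, then $|\partial_y\Psi_j|\ge36|y-\ell_i|>1$. Otherwise $1-W<1/4$, $\partial_xW=0$ and $\partial_xK\ge0$, so that $\partial_x\Psi_j\le-1/(2n)$. □

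### 5.3 Coiling the Valley into a Disc

Put $\varrho=m^3$ and

$$\Xi(x,y)=\Big(\varrho+y+\frac{4nx}{\varrho}\Big)\Big(\cos\frac x\varrho,\ \sin\frac x\varrho\Big).$$

For large $m$, the radial factor lies in $[\varrho/2,50\varrho]$ on $\Sigma$. One full turn increases it by $8\pi n$, which exceeds the width $24n$ of the strip. Hence $\Xi$ is injective on $\Sigma$. Both $\Xi$ and its inverse have first derivatives $O(1)$ and second derivatives $O(1/\varrho)$.

Let $\chi(t)=\int_0^t\sigma(u/n-1)\,du$. This function equals $t$ for $t\le n$ and equals $3n/2$ for $t\ge2n$. Define

$$\Phi_j=\chi\circ\Psi_j\circ\Xi^{-1}\ \text{ on }\Xi(\Sigma),\qquad\Phi_j=3n/2\ \text{ elsewhere},$$

and take $\theta^0=\Xi(0,0)$, so that $\Phi_j(\theta^0)=0$.

**Proposition 5.3 (Properties of the family)** *Suppose that $\Theta$ contains the disc of radius $52m^3$ about $\theta^0$. For all choices of secrets, $\Phi_j$ satisfies (R2) and (R3) with $L=C$ and $\Delta=12m^2$. If $j\ge1$ and $\varepsilon=c/m^2$, then every ε-stationary point of $\Phi_j$ captured by $\theta^0$ lies in $\Xi(Z_j)$.*

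*Proof.* By (5.2), $\chi\circ\Psi_j=3n/2$ outside the support of $K$, which is compact in $\Sigma$. The two definitions of $\Phi_j$ therefore fit together. Condition (R2) follows from (5.5), the bound $\chi''=O(1/m^2)$ and the bounds on $\Xi^{-1}$. Condition (R3) follows from $\Psi_j\ge-12n$.

By Lemma 3.1(b), a captured point has cost at most zero and lies in the open connected set $G_1$. It is therefore joined to $\theta^0$ by a path on which $\Phi_j<1$. The preimage of this path in $\Sigma$ has $K>0$ throughout.

Such a path cannot cross zone 6 of stage $j$. Indeed, $K$ vanishes between the corridors and across every dam in that zone. Points with $x<0$ have positive cost, so they are excluded as well. Lemma 5.2 thus applies to every captured point outside $\Xi(Z_j)$. Such points are interior to $\Theta$, and $\Xi$ changes gradient norms by a bounded factor. □

## 6 Lower Bounds for Basin Search

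**Theorem 6.1 (Lower bound)** *Suppose that $p\in\{1,2\}$, that (R1) and (C2) hold, and that $\min\{N,D\}$ exceeds a sufficiently large absolute constant. Let an algorithm solve the basin search problem with at most $q$ queries.*

*(a) If $p=1$, then $q\ge cE_1$, even if the algorithm is randomized.*

*(b) If $p=2$, then $q\ge cE_2$ for a deterministic algorithm, and $q\ge cE_2/\log^4E_2$ for a randomized one.*

*Proof.* We count the output as one further query.

(a) Take $\theta^0=0$ and an integer $k$. Define

$$f(x)=-\int_0^x\sigma(u-2k^2)\,du,\qquad f_j(x)=f(x)+3k^2\sigma\Big(\frac{|x-(2j-1)k|}{k}\Big),\quad1\le j\le k.$$

These functions have $L=O(1)$ and $\Delta=O(k^2)$. The center of the $j$th bump has cost at least 1, so all captured points of $f_j$ lie to its left. With $\varepsilon=1/2$, every solution therefore lies in the interval $((2j-2)k,2jk)$. Outside this interval, $f_j$ and $f$ give the same answers.

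Success on $f_j$ thus requires that the run on $f$, with the same random choices, enter this interval within $q+1$ queries. The intervals are disjoint, so $q+1\ge2k/3$. Rescaling allows $k$ to have order $E_1$.

(b) Run the algorithm on $\Phi_0$ for at most $q+1$ queries. We simulate its oracle by probing the puzzles. A corridor is *solved* when either of its two puzzles is solved, and a stage is *solved* when its room puzzle is solved. In each case we then disclose all secrets of that corridor or stage, and never probe them again.

*The simulation.* Only queries in zones 3–7 depend on secrets. For a query $(\xi,y)$ in an unsolved stage, let $y_i$ be a nearest corridor center. Perform the following steps, omitting probes to disclosed puzzles.

1. In zones 3–4, put $t=\xi-2n$ and probe $\Gamma$ at $(\min\{t,n\},\ y-\max\{t-n,0\})$.
2. In zones 4–7, probe $\Gamma_i$ at $(\min\{7n-\xi,m\},\ y-y_i)$.
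3. In zone 6, guess the at most two values of $b_i$ whose windows contain $\xi$.
4. If corridor $i$ has just been solved, probe $\Gamma$ at time $n$ so as to cover all values of $\Gamma(n)$ that would give $I=i$. These lie in an interval of length $8m$, so $3m$ probes suffice.

If the stage is now solved, its disclosed secrets determine the answer. Suppose that it is still unsolved. We claim that the answer is determined anyway, and is the same whether the stage is open or closed.

By step 4, corridor $I$ is unsolved. Now consider the zones in turn.

- In zones 3 and 7, a miss shows that $W$ vanishes near the query. A hit discloses the position and slope of the groove there. Open and closed stages agree in these zones.
- In zones 4 and 5, we have $|y-\ell_I|>2$, since otherwise step 2 would have solved corridor $I$. In zone 4, step 1 also shows that the query is at vertical distance more than 2 from the diagonal line in (5.3). Hence $W$ vanishes nearby in both versions.
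- In zone 6, if corridor $i$ is solved, then $i\ne I$ and its dam is known. If it is unsolved, the query is outside its window and away from its lane. Then $K=k_i$ and $W=0$ nearby, whether or not the dam is present.

This proves the claim.

*Success forces a stage to be solved.* If stage $j$ is never solved, the claim shows that the runs on $\Phi_j$ and $\Phi_0$ coincide. Their output cannot lie in $\Xi(Z_j)$, because step 1 would then solve stage $j$. By Proposition 5.3,

$$\text{success on }\Phi_j\quad\Longrightarrow\quad\text{stage }j\text{ is solved in the run on }\Phi_0.\tag{6.1}$$

*Counting, deterministic case.* Answer each puzzle by the rule of Lemma 3.3(a). Whenever secrets must be disclosed, and again at the end, fix them consistently with the answers already given.

Steps 2 and 3 make at most $3(q+1)$ probes, so at most $C(q+1)/m$ corridors are solved. Steps 1 and 4 therefore make at most $C(q+1)$ room probes. Consequently, at most $C(q+1)/n$ stages are solved. By (6.1), all $n$ stages must be solved. Hence

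$$q+1\ge cn^2=cm^4.$$

*Counting, randomized case.* Draw all secrets independently from the distributions of Lemma 3.3(b). For any one puzzle, regard the other secrets and the algorithm's random choices as the internal randomness of a probing strategy. The puzzle's own secret is disclosed only after its last probe, so the lemma applies.

Summing over puzzles, the expected number of solved corridors is at most $C(q+1)\log^2m/m$. The expected number of room probes is then at most $C(q+1)\log^2m$. The expected number of solved stages is thus at most $C(q+1)\log^4m/n$. By (6.1) it is at least $2n/3$, so

$$q+1\ge cm^4/\log^4m.$$

*Rescaling.* The family in Proposition 5.3 has $L\Delta/\varepsilon^2\le Cm^6$ and requires $Lr/\varepsilon\ge Cm^5$. After translating and rescaling, we may therefore take $m$ of order $\min\{N^{1/6},D^{1/5}\}$. Then $m^4$ has order $E_2$. □

**Corollary 6.2 (Optimal orders)** *Let $p\in\{1,2\}$, and let $\Theta$ be $\mathbb R^p$, or a ball or cube of inradius $r$ centered at $\theta^0$. For sufficiently large $\min\{N,D\}$, the deterministic query complexity of basin search under (R2) and (R3) has order $E_p$. The randomized complexity has the same order for $p=1$, and lies between $cE_2/\log^4E_2$ and $CE_2$ for $p=2$.*

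*Proof.* Condition (C2) holds with radius $r$, and (C1) holds with radius $\sqrt2\,r$. Apply Theorems 4.2 and 6.1. □

MM has a stronger property than we have required: each iterate is captured by its predecessor. The last result shows that a deterministic algorithm cannot keep this property at every query and also improve on the order of MM.

**Proposition 6.3 (Capture at every query)** *Let $\Theta=\mathbb R^p$, with $p$ arbitrary and $N$ sufficiently large. Suppose that a deterministic basin search algorithm first queries $\theta^0$, and that on every admissible cost function each later query, and the output, is captured by the preceding query. Then it needs at least $cN$ queries in the worst case.*

*Proof.* Take $\theta^0=0$, $\varepsilon=1/2$ and $\Phi(\theta)=-\int_0^{\theta_1}\sigma(u-k)\,du$. The output must have $\theta_1>k$. Since costs cannot increase, the first coordinates of the queries are non-decreasing until they pass $k-4$.

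Suppose that one of these steps goes from $\theta_1=x\le k-4$ to $\theta_1\ge x+4$. Adding $4\sigma(|\theta_1-x-2|/2)$ to $\Phi$ changes no earlier answer and keeps $L=O(1)$. It separates the two points by a hyperplane of cost $-x+2$, whereas the first point has cost $-x$. This contradicts Lemma 3.1(b). At least $(k-4)/4$ steps are therefore needed, and rescaling allows $k$ to have order $N$. □

## 7 Conclusion

We have determined the deterministic cost of the capture guarantee of [8], taken relative to the initial point, for cost functions with Lipschitz gradients in one and two dimensions. In the plane, the $O(N)$ evaluations of quadratic MM can be reduced to order $N^{2/3}$ and no further. Since order $N^{1/2}$ suffices without capture, the guarantee has a polynomial price, and this remains true for randomized algorithms.

Two questions remain open. One is the exact logarithmic factor for randomized algorithms in the plane. The other is the optimal order in dimension three. There, the balance between mapping the basin and sampling cuts that underlies Section 4 no longer improves on MM for unconstrained problems.
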